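# Privacy-Preserving Convex Federated Learning With Malicious Clients: Matching Bounds for Any Number of Clients in the High-Privacy Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Federated learning (FL) may face a curious server and malicious clients at the same time. We determine the accuracy attainable for convex losses when each of $N$ clients has a total client-level privacy budget $\varepsilon\le1$, and a fixed fraction $\alpha\le c\varepsilon$ of the clients is malicious. Let the average honest loss be $G$-Lipschitz on a domain of diameter $D$ in $\mathbb R^d$. Let the honest subgradients deviate from their average by at most $\sigma\le G$ in $k$-th moment, where $2\le k\le\infty$. Put $\theta=1-1/k$ and $\gamma=\min\{1,\sqrt{d/(N\varepsilon^2)}+\alpha/\varepsilon\}$. At constant confidence, the minimax excess loss is of order
$$D\big(\sigma\gamma^\theta+Ge^{-\Theta(N\varepsilon^2/d)}\big).$$
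If the average loss is $\mu$-strongly convex, it is of order $(\sigma^2\gamma^{2\theta}+G^2e^{-\Theta(N\varepsilon^2/d)})/\mu$. If instead each honest client holds $m$ samples from a common distribution and each sample loss is $G$-Lipschitz, the same formulas hold with $\sigma=G/\sqrt m$ and $\theta=1$. No smoothness is assumed, and no logarithmic factor is lost. The upper bounds come from a sequential scheme in which each client sends at most one bit. The lower bounds cover fully interactive protocols.

***Index Terms*—** Federated learning, differential privacy, poisoning attacks, nonsmooth optimization, minimax rates.

## I. Introduction

FL trains a shared model on data that stay with their owners. Two threats remain. The server may infer private information from the messages it receives, and some clients may send false messages. Le *et al.* [1] call the combination the non-fully trusted model. Their scheme, Ada-PPFL, pairs Differential Privacy (DP) with anomaly detection. After $T$ rounds, their convergence theorems give rates $O(1/T)$ for smooth, strongly convex costs and $O(\ln T/\sqrt T)$ for nonsmooth convex costs.

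These results and the related literature leave the best attainable accuracy open.

1) The rates in [1] concern the clients retained by the detector and do not account for undetected attackers. The privacy cost also grows with the number of fresh uploads.

2) Allouah *et al.* [2] fix the total budget and account for attackers. Their analysis needs smoothness, and their noise is calibrated to a bound on the gradients. It stays large even when the honest clients nearly agree.

3) Results on learning with many samples per client [5], [6] exploit such agreement. They treat smooth losses and identically distributed clients, have no attackers, and lose logarithmic factors.

We propose a Localized Privacy-Preserving FL scheme (Loc-PPFL) that removes these restrictions for $\varepsilon\le1$. It must overcome two challenges.

1) *The first challenge is to calibrate privacy to the dissimilarity $\sigma$ instead of the Lipschitz constant $G$:* Clipping at a level far below $G$ biases the updates. Without smoothness, a previous gradient need not be a useful center for clipping. Our clients therefore report a subgradient of a Lipschitz envelope of their loss. We show that these reports lead the server close to a good model, even though the envelope has a much smaller slope than the loss.

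2) *The second challenge is to turn closeness to a good model into small loss:* The server must shrink its search region many times, and one wrong step can discard every good model. Loc-PPFL lets the clients vote on undoing a step, with a threshold that rises over time. Each halving of the region then costs $O(d/\varepsilon^2)$ clients on average, which is optimal.

**TABLE I. Scope of the error bounds (✓: covered, ×: not covered)**

| | [1] | [2] | [5], [6] | Loc-PPFL |
|---|---|---|---|---|
| Undetected malicious clients | × | ✓ | × | ✓ |
| Fixed total privacy budget | × | ✓ | ✓ | ✓ |
| Nonsmooth losses | ✓ | × | × | ✓ |
| Non-iid clients | ✓ | ✓ | × | ✓ |

For $\varepsilon\le1$ and a malicious set of fraction $\alpha\le c\varepsilon$ fixed before training, our contributions are the following.

- We bound the excess loss for arbitrary convex client losses with bounded dissimilarity, and for clients with iid samples. The Lipschitz constant enters only through an exponentially small term in the first case, and through that term and $G/\sqrt m$ in the second (Theorems 1 and 2).
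- We obtain pure client-level $\varepsilon$-DP for the whole training process, with at most one bit from each client (Theorem 3).
- For $\sigma\le G$ and constant confidence, we prove matching lower bounds for every $N$, up to absolute constants, including the constant in the exponent (Theorem 4).

Section II reviews related work, and Section III collects the tools. Section IV formulates the problem, and Section V describes the scheme. Section VI states the results, and Section VII concludes. The longer proofs are in the Appendix.

## II. Related Work

**Private FL:** Duchi, Jordan and Wainwright [4] established the basic rates of local DP, including the exponent $1-1/k$ for mean estimation under moment conditions. With $m$ iid samples per client and sufficiently many clients, [5] and [6] obtain errors $\tilde O(\sqrt{d/(Nm\varepsilon^2)})$ for smooth problems. For estimation, Kent, Berrett and Yu [7] found a term exponential in $N\varepsilon^2/d$ that persists as $m\to\infty$. Our packing lower bound follows their argument, and our hypercube lower bound follows the method of [15].

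**Attacks in FL:** Cheu, Smith and Ullman [3] proved that attackers can shift any noninteractive locally private mean estimate by order $\alpha/\varepsilon$. They nearly matched this bound with one-bit reports along public random directions. We use such reports, with the unbiased rounding of [4].

**Defenses in FL:** The closest optimization result is [2]. With one record per client, its bound for smooth, strongly convex losses is $\tilde O(d/(N\varepsilon^2)+\alpha/\varepsilon^2+\alpha\sigma^2)$ in expectation. The hidden factors depend on the gradient bound and the curvature. Under a bound $G$ on the client gradients, Theorem 1 gives
$$O\big((G^2/\mu)(d/(N\varepsilon^2)+\alpha^2/\varepsilon^2)\big)$$
at constant confidence, and less when the clients are similar. This does not conflict with the lower bound in [2], whose instances have gradients of order $\alpha^{-1/2}$. Other recent work assumes secrets shared between clients [8] or a trusted server [9], or studies smooth nonconvex objectives [10].

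**Optimization tools:** Localization in private optimization is due to Feldman, Koren and Talwar [12]. Lowy [11] combines it with Lipschitz envelopes on the current search region, for heavy-tailed gradients in the central model. Lemma 1 below lets the envelope slope depend on central moments only. Backtracking comes from noisy binary search [13]. Controlling sampling without replacement by uniform convergence follows Shamir [14].

## III. Preliminaries

Norms are Euclidean, $B(x,r)$ is a closed ball, and $\Pi_K$ is projection onto $K$. The letters $c,C$ denote positive absolute constants.

**Differential Privacy:** A protocol exchanges a bounded number of messages. Clients talk only to the server, use independent private coins, and reply from a countable alphabet. Let $p_i(\pi_i\mid X)$ be the probability that client $i$, holding data $X$, gives the replies in a conversation $\pi_i$ to the queries in that conversation.

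*Definition 1:* The protocol is *client-level $\varepsilon$-DP* if $p_i(\pi_i\mid X)\le e^\varepsilon p_i(\pi_i\mid X')$ for all $i$, $\pi_i$, $X$ and $X'$.

Put $\kappa=\tanh(\varepsilon/2)$, so that $\kappa\ge\varepsilon/3$ for $\varepsilon\le1$. To *release* a number $\phi$, a client truncates it to $[-1,1]$ and sends a bit in $\{\pm1\}$ with mean $\kappa\phi$.

**Lipschitz Envelopes:** For a convex function $f$, a compact convex set $K$ and $t\ge0$, define
$$f^{[t]}(x)=\min_{y\in K}\{f(y)+t\|x-y\|\}.$$
This function is convex and $t$-Lipschitz on $\mathbb R^d$, and it is at most $f$ on $K$.

**Standard Results:** We use the following facts.

*Fact 1 [16]:* Let $\Phi(y,\nu)$ be continuous and convex in $y$ on a compact convex set, and affine in $\nu$ on a convex set. Then $\min_y\sup_\nu\Phi=\sup_\nu\min_y\Phi$.

*Fact 2 [17]:* A sum of $n$ Euclidean martingale differences, each of norm at most $b$, has norm at most $b\sqrt{2n\ln(2/\beta)}$ with probability at least $1-\beta$.

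*Fact 3 [18, Theorem 8.1.6]:* Consider a continuous process on a subset of a ball of radius $R$ in $\mathbb R^d$. Suppose its increments have sub-Gaussian norm at most $L\|y-y'\|$. Then its oscillation is at most $CLR(\sqrt d+z)$ with probability at least $1-2e^{-z^2}$.

## IV. Problem Formulation

**System Model:** A server and $N$ clients minimize $F$ over a compact convex set $W\subset\mathbb R^d$ of diameter at most $D$. Let $w^*$ be a minimizer and $F^*=F(w^*)$. All losses are finite convex functions on $\mathbb R^d$, and all selections are measurable. The server knows the parameters in the assumptions below.

**Threat Model:** The server sees every message. At most $\alpha N$ clients, chosen before training, are malicious. They may collude and answer arbitrarily after seeing their queries and the entire past. They cannot predict future random choices. The server treats a missing or invalid bit as $+1$.

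**Assumptions:** We consider two settings.

*Assumption 1 (non-iid clients):* The honest clients $i\in\mathcal H$ hold arbitrary fixed losses $F_i$, which the attackers may know. Their average $F$ is $G$-Lipschitz on $W$. There are subgradients $g_i(w)\in\partial F_i(w)$, with honest average $g(w)$, such that
$$\Big(\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|g_i(w)-g(w)\|^k\Big)^{1/k}\le\sigma\qquad(w\in W).$$
Here $\sigma>0$ and $k\in[2,\infty]$, with the maximum used for $k=\infty$. Set $\theta=1-1/k$.

*Assumption 2 (iid clients):* Each honest client holds $m$ independent samples from a distribution $P$, independently of the other clients. The attackers do not see these samples before the client is contacted. The loss $\ell(\cdot;z)$ has subgradients of norm at most $G$ on $W$. The objective is $F=\mathbb E_P\,\ell(\cdot;z)$, and $F_i$ denotes the empirical loss of client $i$. Set $\sigma=G/\sqrt m$ and $\theta=1$.

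If $F$ is $\mu$-strongly convex, then $\frac\mu2\|w-w^*\|^2\le F(w)-F^*\le G\|w-w^*\|$. In that case we take $D=4G/\mu$.

**Goals:** The protocol must be client-level $\varepsilon$-DP, and its output $\hat w$ should have small excess loss with probability $1-\beta$. Write
$$\lambda_\beta=d+\ln(1/\beta),\qquad \gamma=\min\Big\{1,\sqrt{\frac{\lambda_\beta}{N\varepsilon^2}}+\frac\alpha\varepsilon\Big\}.$$

## V. Design of Loc-PPFL

### A. The Main Process of Loc-PPFL

The server draws a secret uniformly random order of the clients and sends each query to the next client in that order. It keeps a convex search region $K$ and a bound $R$ on its diameter. The routine Stage finds a point close to a good model. The routine Zoom shrinks the region while keeping a good model inside. The absolute constants $C_0,C_1,c_1$ are fixed in the Appendix.

**Algorithm 1: The Main Process**

Set $K=W$, $R=D$, $\rho=C_1\gamma$ and $S=\lfloor c_1N\varepsilon^2/\lambda_\beta\rfloor$. If $\rho>1/24$ or $S=0$, output any point of $W$. Steps 1 and 2 are run only for strongly convex $F$, with $R_*=\max\{D2^{-S},2^{15}\sigma/\mu\}$.

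1. Set $L=S$. For $i=0,1,\dots$, while $L\ge1$:
   - Pick $x\in\mathrm{Zoom}(K,R_*2^L,L+2,\beta2^{-i}/8)$.
   - Set $L\leftarrow\lfloor L/2\rfloor$, and then $K\leftarrow K\cap B(x,R_*2^L/2)$.

   After the loop, if $R_*=D2^{-S}$, output any point of $K$.
2. Let $\rho_j=2^{-j/\theta}/24$ and $R_j=R_*2^{-j}$. Let $j_*$ be the first $j\ge0$ with $\rho_j<\rho$. For $j=0,\dots,j_*-1$:
   - Compute $x=\mathrm{Stage}(K,R_j,\rho_j,\beta2^{j-j_*}/4)$.
   - Set $K\leftarrow K\cap B(x,R_j/4)$.

   After the loop, set $R=\min\{D,R_{j_*}\}$.
3. Compute $x=\mathrm{Stage}(K,R,\rho,\beta/4)$. Output any point of $\mathrm{Zoom}(K\cap B(x,3\rho R),6\rho R,S,\beta/4)$.

### B. The Local Reports

Given $K,R,\rho$, put
$$r=\rho R,\qquad t=3\sigma\rho^{\theta-1},\qquad\tau=17t.$$
A client queried at $x\in K$ computes a vector $v$ and a flag $a\in\{0,1\}$.

*Envelope report (Assumption 1):* The vector $v$ is the least-norm subgradient of $F_i^{[2t]}$ at $x$, and $a=1$.

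*Stopped report (Assumption 2):* The client runs projected stochastic subgradient descent on $K$ from $y_0=x$. It uses step size $\eta=r/(16tm)$ and one new sample per step. It stops at the first $T$ such that $T=m$ or $\|y_T-x\|\ge r$. Then
$$v=\frac{x-y_T}{\eta m},\qquad a=\mathbf 1\{T=m\}.$$

**Algorithm 2: $\mathrm{Stage}(K,R,\rho,\beta)$**

Set $n=\lceil C_0\lambda_\beta/(\varepsilon^2\rho^2)\rceil$ and choose $x_1\in K$. For $j=1,\dots,n$:

1. Draw $U_j\sim\mathcal N(0,I_d)$. A new client computes its report at $x_j$ and releases $(\|v\|/\tau)\,\mathrm{sign}\langle U_j,v\rangle$ as the bit $b_j$.
2. Another new client computes its report at $x_j$ and releases $a$ as the bit $b_j'$.
3. Set $x_{j+1}=\Pi_K(x_j-Rb_jU_j/\sqrt{nd})$.

Return $\Pi_K(\sum_jb_j'x_j/\sum_jb_j')$, or $x_1$ if the denominator is zero.

### C. The Backtracking Algorithm

A *halving* of $K$ runs Stage with $\rho=1/12$ and intersects $K$ with the ball of radius $R/4$ around the result. The new region is nonempty and has diameter at most $R/2$.

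**Algorithm 3: $\mathrm{Zoom}(K,R,S,\beta)$**

1. Perform $\lceil\log_2S\rceil$ halvings, each with failure parameter $\beta/(2S)$. Call the resulting region $K^0$ and its diameter bound $R^0\le R/S$. Put $J=96\sigma R^0$, and start a stack containing $K^0$.
2. For $s=0,\dots,2S-1$, let $K^h$ be the top of the stack.
   - Ask $\lceil C_0\ln(16/\beta)/\varepsilon^2\rceil$ new clients to vote. A client releases $+1$ if $\min_{K^h}F_i-\min_{K^0}F_i\le(2s+\frac12)J$, and releases $-1$ otherwise.
   - If the bits have positive sum, push a halving of $K^h$, using diameter bound $R^02^{-h}$ and failure parameter $\beta/16$.
   - Otherwise pop $K^h$, unless $h=0$.
3. Return the region at height $S$, or the top region if the stack is shorter.

## VI. Theoretical Analysis

### A. Convergence Analysis

In both theorems, let Assumption 1 or Assumption 2 hold, with $0<\varepsilon\le1$, $0<\beta\le1/2$ and $\alpha\le c\varepsilon$. The constants do not depend on any parameter, including $k$.

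***Theorem 1 (strongly convex costs):*** *If $F$ is $\mu$-strongly convex, then with probability at least $1-\beta$,*
$$F(\hat w)-F^*\le\frac C\mu\Big(\sigma^2\gamma^{2\theta}+G^2e^{-cN\varepsilon^2/\lambda_\beta}\Big).$$

***Theorem 2 (convex costs):*** *With probability at least $1-\beta$,*
$$F(\hat w)-F^*\le CD\Big(\sigma\gamma^\theta+Ge^{-cN\varepsilon^2/\lambda_\beta}\Big).$$

The exponential terms are absorbed once $N\ge C\lambda_\beta\varepsilon^{-2}\ln(2+G/\sigma)$. Beyond that point, three cases of Theorem 1 are as follows.

- Bounded dissimilarity ($k=\infty$) gives $O\big(\frac{\sigma^2}\mu(\frac{\lambda_\beta}{N\varepsilon^2}+\frac{\alpha^2}{\varepsilon^2})\big)$.
- Bounded variance ($k=2$) gives $O\big(\frac{\sigma^2}\mu(\sqrt{\frac{\lambda_\beta}{N\varepsilon^2}}+\frac\alpha\varepsilon)\big)$.
- With $m$ iid samples per client, the bound is $O\big(\frac{G^2}{\mu m}(\frac{\lambda_\beta}{N\varepsilon^2}+\frac{\alpha^2}{\varepsilon^2})\big)$.

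### B. Security Analysis

***Theorem 3:*** *Loc-PPFL is client-level $\varepsilon$-DP, whatever the data and whatever queries the server sends.*

*Proof:* A client answers at most one query. Each value of its bit has probability between $(1-\kappa)/2$ and $(1+\kappa)/2$. The ratio of these two numbers is $e^\varepsilon$. □

### C. Optimality Analysis

***Theorem 4:*** *Let $0<\varepsilon\le1$, $\alpha\le1/2$ and $\sigma\le G$. Put $\gamma_0=\min\{1,\sqrt{d/(N\varepsilon^2)}+\alpha/\varepsilon\}$. Under either assumption, there is a family of instances with the following property. For every client-level $\varepsilon$-DP protocol, some instance and some attack give, with probability at least $1/4$,*
$$F(\hat w)-F^*\ge cD\big(\sigma\gamma_0^\theta+Ge^{-CN\varepsilon^2/d}\big).$$
*For $\mu$-strongly convex objectives, the same statement holds with the bound*
$$\frac c\mu\big(\sigma^2\gamma_0^{2\theta}+G^2e^{-CN\varepsilon^2/d}\big).$$
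*If $\alpha\ge10(e^\varepsilon-1)$, the bound for convex costs can be replaced by $GD/4$, even with identical honest clients.*

Thus Theorems 1 and 2 with $\beta=1/5$ are optimal up to absolute constants, including the one in the exponent. The last statement shows that a restriction $\alpha=O(\varepsilon)$ is necessary.

## VII. Conclusion

We determined the minimax excess loss of convex, non-fully trusted FL at constant confidence, for $\varepsilon\le1$, $\sigma\le G$ and a fixed malicious fraction $\alpha\le c\varepsilon$. After $O(d\varepsilon^{-2}\ln(2+G/\sigma))$ clients, the costs of privacy and poisoning depend on how much the honest clients differ, and no longer on the Lipschitz constant.

The results are theoretical. The scheme is sequential, its clients solve local convex problems exactly, and its constants are not optimized. Larger privacy budgets and corruption of clients during training are not covered.

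## Appendix

### A. Additional Notations

Write $F_K=\min_KF$ and $\operatorname{osc}_Kf=\max_Kf-\min_Kf$. Lemmas 3 to 5 assume that at most $N/600$ clients are contacted in total; Appendix F verifies this. Given the past, the next client is then malicious with probability at most $2\alpha$.

We give each malicious client fictitious data. Under Assumption 1, these are $F_i=F$ and $g_i=g$. Under Assumption 2, they are $m$ independent samples from $P$. A client's *ideal* answer is the honest answer computed from its real or fictitious data.

The *reference law* of $F_i$ is uniform over all $N$ clients under Assumption 1. Under Assumption 2, it is the law of the empirical loss. In both cases the reference mean is $F$, and the subgradients have variance at most $\sigma^2$. Integrating the subgradients along a segment and applying Minkowski's inequality gives
$$\mathbb E\big[(F_i-F)(y)-(F_i-F)(y')\big]^2\le\sigma^2\|y-y'\|^2.\tag1$$

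Let $F^{(s)}$ be the conditional mean of the next client's loss after $s$ contacts, and put $\Delta_s=F^{(s)}-F$. Under Assumption 2, the next loss has the reference law, so $\Delta_s=0$. Under Assumption 1, it is uniform over the remaining clients. Its law then has density at most $2$ with respect to the reference law. Its subgradients therefore have central $L^k$ norm at most $2\cdot2^{1/k}\sigma\le3\sigma$.

For a stage on $K$, fix a minimizer $u$ of $F$ on $K$ and put
$$H(x)=F^{[t]}(x)-F_K.$$
The function $H$ is convex and nonnegative.

### B. Key Lemmas

Throughout, $K\subset W$ is nonempty, compact and convex, with diameter at most $R$.

*Lemma 1:* Let $f$ be a random convex function with mean $\bar f$. Suppose it has a subgradient selection whose central $L^k$ norm is at most $\sigma'$ at every point of $K$. For $x\in K$ and $t,t'\ge0$,
$$\mathbb Ef^{[t+t']}(x)\ge\bar f^{[t]}(x)-R\sup_\xi\mathbb E(\|\xi\|-t')_+,$$
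where the supremum is over random vectors with $L^k$ norm at most $\sigma'$.

*Lemma 2:* For $s\le N/2$ and every $K$, we have $\operatorname{osc}_K\Delta_s\le2\sigma R\sqrt{s/N}$. Moreover, for a nonrandom $R$, with probability at least $1-\beta$,
$$\max_{s\le N/2}\operatorname{osc}_{W\cap B(w^*,R)}\Delta_s\le C\sigma R\sqrt{\lambda_\beta/N}.$$

*Lemma 3:* After $s$ contacts, the next ideal report at $x\in K$ satisfies $\|v\|\le\tau$. With expectations conditional on the past and $q=\mathbb Ea$,
$$\mathbb E\langle v,x-u\rangle\ge qH(x)+8(1-q)tr-\tfrac98tr-\operatorname{osc}_K\Delta_s.$$

*Lemma 4:* Let $\rho\le1$ and $\alpha\le\varepsilon\rho/C_0$. Call a stage with output $x$ *successful* if some $y\in K$ satisfies
$$\|x-y\|\le3\rho R,\qquad F(y)\le F_K+8\sigma\rho^\theta R.$$

(a) If $\rho=1/12$, the stage fails with probability at most $\beta$. Here $K$ and $R$ may depend on the past.

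(b) If $R$ is nonrandom, the probability that $w^*\in K$ and the stage fails is at most $\beta$. Here $K$ may depend on the past.

*Lemma 5:* Let $\alpha\le\varepsilon/(12C_0)$. Zoom contacts $O(S\lambda_\beta/\varepsilon^2)$ clients. With probability at least $1-\beta$, it returns $K'\subset K$ with diameter at most $R2^{-S}$ and $F_{K'}\le F_K+400\sigma R$.

### C. Proofs of Lemmas 1 to 3

*Proof of Lemma 1:* Denote the subgradient selection by $f'$. For a finitely supported probability measure $\nu$ on $K$, let
$$A_\nu(y)=\sum_w\nu(w)\big[f(w)+\langle f'(w),y-w\rangle\big],\qquad\bar A_\nu=\mathbb EA_\nu.$$
Then $A_\nu\le f$ and $\bar A_\nu\le\bar f$. Point masses show that $\sup_\nu\bar A_\nu=\bar f$ on $K$.

Write $A_\nu(y)=\bar A_\nu(y)+Y+\langle\xi,y-x\rangle$. Here $\mathbb EY=0$, and $\xi$ has $L^k$ norm at most $\sigma'$ by Minkowski's inequality. For every $y\in K$,
$$f(y)+(t+t')\|x-y\|\ge\bar A_\nu(y)+t\|x-y\|+Y-R(\|\xi\|-t')_+.$$
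Minimize over $y$, take expectations, and then take the supremum over $\nu$. By Fact 1,
$$\sup_\nu\min_{y\in K}\{\bar A_\nu(y)+t\|x-y\|\}=\bar f^{[t]}(x),$$
which proves the lemma. □

*Proof of Lemma 2:* Only Assumption 1 needs a proof. Fix $y,y'\in W$, and put $a_i=(F_i-F)(y)-(F_i-F)(y')$. Then $\sum_ia_i=0$, and (1) gives $\sum_ia_i^2\le N\sigma^2\|y-y'\|^2$. If $i_1,\dots,i_N$ is the random order, then
$$\Delta_s(y)-\Delta_s(y')=-\frac1{N-s}\sum_{j\le s}a_{i_j}.$$
The Cauchy–Schwarz inequality proves the first claim.

For $M=\lfloor N/2\rfloor$,
$$\sum_{j\le M}a_{i_j}=\frac12\sum_{j\le M}(a_{i_j}-a_{i_{M+j}})-\frac12a_{i_N}\mathbf 1\{N\text{ odd}\}.$$
Swapping each pair $(i_j,i_{M+j})$ independently with probability $1/2$ preserves the law of the order. The first term is thus a conditional Rademacher sum. The second is at most $(\sum_ia_i^2)^{1/2}$ in absolute value. Hence the increments of $\Delta_M$ have sub-Gaussian norm at most $C\sigma\|y-y'\|/\sqrt N$.

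Let $Z_s=\operatorname{osc}_{W\cap B(w^*,R)}\Delta_s$. By Fact 3, $(Z_M-C\sigma R\sqrt{d/N})_+$ has sub-Gaussian norm $O(\sigma R/\sqrt N)$. The averages over the remaining clients form a martingale, so $Z_s$ is a submartingale. Apply Doob's maximal inequality to
$$\exp\!\Big(\frac{cN\,(Z_s-C\sigma R\sqrt{d/N})_+^2}{\sigma^2R^2}\Big)$$
to obtain the second claim. □

*Proof of Lemma 3:* For the envelope report, $\|v\|\le2t$, $q=1$, and
$$\langle v,x-u\rangle\ge F_i^{[2t]}(x)-F_i(u).$$
Apply Lemma 1 to the conditional law, with $\sigma'=3\sigma$ and $t'=t$. For finite $k$,
$$\mathbb E(\|\xi\|-t)_+\le(3\sigma)^k/t^{k-1}=t\rho.$$
For $k=\infty$, the left side is zero. Therefore
$$\mathbb E\langle v,x-u\rangle\ge(F^{(s)})^{[t]}(x)-F^{(s)}(u)-tr\ge H(x)-\operatorname{osc}_K\Delta_s-tr.$$

For the stopped report, $\|x-y_T\|\le r+\eta G$, so $\|v\|\le16t+G/m\le\tau$. Let $\hat g_l$ be the subgradient used at $y_l$. Projection is nonexpansive, so
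$$\|y_T-u\|^2\le\|x-u\|^2-2\eta\sum_{l<T}\langle\hat g_l,y_l-u\rangle+\eta^2G^2m.$$
Expanding the left side around $x$ gives
$$\langle v,x-u\rangle\ge\frac1m\sum_{l<T}\langle\hat g_l,y_l-u\rangle+\frac{\|x-y_T\|^2}{2\eta m}-\frac{\eta G^2}2.$$
Both $y_l$ and the event $\{l<T\}$ are determined before the sample at step $l$ is read. The expectation of the first term is therefore at least
$$\frac1m\,\mathbb E\sum_{l<T}\big(F(y_l)-F_K\big).$$
Every summand is nonnegative. If $a=1$, there are $m$ summands. Each is at least $H(x)-tr$, because $\|y_l-x\|<r$. If $a=0$, the second term is at least $r^2/(2\eta m)=8tr$. Finally, $\eta G^2/2=\sigma^2r/(32t)\le tr/32$. Adding these bounds proves the claim. □

### D. Proof of Lemma 4

We bound four exceptional events, each of probability at most $\beta/4$. The constant $C_0$ is chosen large enough for all the estimates below.

*1) Sampling drift.* We need
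$$\operatorname{osc}_K\Delta_s\le\sigma\rho^\theta R=tr/3\tag2$$
throughout the stage. In case (a), this follows from the first claim of Lemma 2, since $s\le N/600$. In case (b), $w^*\in K$ implies $K\subset B(w^*,R)$. Also, $n\le N$ implies $\sqrt{\lambda_\beta/N}\le\rho/\sqrt{C_0}$. The second claim of Lemma 2 then gives (2), except with probability $\beta/4$.

*2) Regret.* Put $\Lambda=\sqrt{\pi/2}\,\tau/\kappa$ and $X_j=\Lambda b_j\langle U_j,x_j-u\rangle$. The update rule gives
$$\sum_jX_j\le\frac{\Lambda R\sqrt{nd}}2\Big(1+\frac1{nd}\sum_j\|U_j\|^2\Big).$$
A chi-square variable with $nd$ degrees of freedom exceeds $5nd$ with probability at most $e^{-nd}\le\beta/4$. Outside this event, $\sum_jX_j\le3\Lambda R\sqrt{nd}$.

*3) Conditional means.* We have $\mathbb E[U\,\mathrm{sign}\langle U,v\rangle]=\sqrt{2/\pi}\,v/\|v\|$ for $v\ne0$. Hence an ideal bit satisfies $\mathbb E[\Lambda b_jU_j\mid v]=v$.

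For any bit, including one chosen after seeing $U_j$,
$$|X_j|\le\Lambda|\langle U_j,x_j-u\rangle|.$$
The direction $U_j$ is independent of the past and of the client's identity, so the right side has mean at most $\tau R/\kappa$. If $\bar v_j$ is the conditional mean of the ideal report, it follows that
$$\mathbb E[X_j\mid\text{past}]\ge\langle\bar v_j,x_j-u\rangle-4\alpha\tau R/\kappa.$$

Symmetrization and the same Gaussian domination give, conditionally on the past,
$$\mathbb Ee^{\zeta(X_j-\mathbb EX_j)}\le\mathbb E\cosh(2\zeta X_j)\le e^{2\zeta^2\Lambda^2R^2}\qquad(\zeta\in\mathbb R).$$
Except with probability $\beta/4$, the sum of the conditional means therefore exceeds $\sum_jX_j$ by at most $\Lambda R\sqrt{8n\ln(4/\beta)}$. Thus
$$\frac1n\sum_j\langle\bar v_j,x_j-u\rangle\le\frac{CtR}\varepsilon\big(\sqrt{\lambda_\beta/n}+\alpha\big)\le\frac{tr}2.$$

Let $q_j$ be the mean of the ideal flag at $x_j$. Lemma 3 and (2) yield
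$$\frac1n\sum_j\big[q_jH(x_j)+8(1-q_j)tr\big]\le2tr.$$
Since $H\ge0$, we get $\sum_jq_j\ge3n/4$. Put $\bar x=\sum_jq_jx_j/\sum_jq_j$. By convexity, $H(\bar x)\le\frac83tr$. By the definition of $H$, some $y\in K$ then satisfies
$$\|\bar x-y\|\le\tfrac83r,\qquad F(y)-F_K\le\tfrac83tr=8\sigma\rho^\theta R.\tag3$$

*4) Noisy weights.* Put $\omega_j=b_j'/\kappa$. Its conditional mean differs from $q_j$ by at most $4\alpha/\kappa$. The vectors $(R,x_j-x_1)\in\mathbb R^{d+1}$ have norm at most $2R$. By Fact 2, except with probability $\beta/4$,
$$\Big\|\sum_j(\omega_j-q_j)(R,x_j-x_1)\Big\|\le\frac R\kappa\Big(4\sqrt{2n\ln(8/\beta)}+8\alpha n\Big)\le\frac{nr}{12}.$$
The first coordinate gives $\sum_j\omega_j\ge2n/3$. The whole bound gives $\|\sum_j(\omega_j-q_j)(x_j-\bar x)\|\le nr/6$. Since $\sum_jq_j(x_j-\bar x)=0$,
$$\Big\|\frac{\sum_j\omega_jx_j}{\sum_j\omega_j}-\bar x\Big\|\le\frac r4.$$
Projection onto $K$ does not increase the distance to $y$. Together with (3) and $\frac83+\frac14<3$, this proves the lemma. □

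### E. Proof of Lemma 5

By Lemma 4(a) and $\theta\ge1/2$, a successful halving raises the minimum of $F$ by at most $8\sigma R/\sqrt{12}\le3\sigma R$. Thus, except with probability $\beta/2$, the first step of Zoom gives $F_{K^0}\le F_K+6\sigma R$.

*1) The votes are reliable.* Fix $w_0\in K^0$ and a compact convex set $K'\subset K^0$. Under the reference law, put
$$Y=\min_{K'}F_i-F_i(w_0)-F_{K'}+F(w_0).$$
Evaluating $F_i$ at a minimizer of $F$ on $K'$ and using (1) gives $\mathbb EY_+\le\sigma R^0$. Lemma 1 with $t=t'=0$ gives $\mathbb EY\ge-\sigma R^0$. Hence $\mathbb E|Y|\le3\sigma R^0$.

Let $e(K')=F_{K'}-F_{K^0}$. Apply the last bound to both $K'$ and $K^0$, and recall that the next client's law has density at most $2$. The ideal statistic $\min_{K'}F_i-\min_{K^0}F_i$ then has conditional mean absolute error at most $12\sigma R^0$ as an estimate of $e(K')$. Its error is below $J/2$ with probability at least $3/4$.

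Call a vote *wrong* if it rejects although $e(K^h)\le2sJ$, or accepts although $e(K^h)>(2s+1)J$. In either situation, each bit has conditional mean at least $\kappa/2-4\alpha\ge\kappa/4$ in the correct direction. By Fact 2, the vote is wrong with probability at most $\beta/16$.

Call a step *faulty* if its vote is wrong or its halving fails. Each of the $2S$ steps is faulty with probability at most $\beta/8$. By Markov's inequality, at most $S/2$ steps are faulty, except with probability $\beta/2$.

*2) The stack makes progress.* Before step $s$, call a region *valid* if its value of $e$ is at most $2sJ$. The region $K^0$ is always valid, and a valid region stays valid. The valid regions form an initial part of the stack. Let $h'$ be the greatest valid height, and put $\Psi=2h'-h$. Initially $\Psi=0$, and always $\Psi\le h'\le h$.

Any step lowers $\Psi$ by at most $1$. A step that is not faulty raises it by at least $1$, for the following reasons.

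- If the vote accepts, then $e(K^h)\le(2s+1)J$. The halving adds at most $3\sigma R^0\le J$. The new top is valid before step $s+1$, so the new value of $\Psi$ is $h+1$.
- If the vote rejects, the top is invalid. Removing it lowers $h$ and does not lower $h'$.

At the end, $h'\ge\Psi\ge2S-2(S/2)=S$. The returned region has diameter at most $R2^{-S}$, and its value of $e$ is at most $4SJ\le384\sigma R$. The total increase of the minimum is at most $390\sigma R$.

The first step uses $O(\lceil\log_2S\rceil(\lambda_\beta+\ln 2S)/\varepsilon^2)$ clients. Each later step uses $O(\lambda_\beta/\varepsilon^2)$ clients. The total is $O(S\lambda_\beta/\varepsilon^2)$. □

### F. Proofs of Theorems 1 and 2

*Parameters.* Fix $C_0$ as above. Step 3 of Algorithm 1 uses $O(\lambda_\beta/(\varepsilon^2\rho^2)+S\lambda_\beta/\varepsilon^2)$ clients. In Step 1, call $i$ has $L+2\le3S2^{-i}$. That step therefore uses
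$$O\Big(\sum_iS2^{-i}(\lambda_\beta+i)/\varepsilon^2\Big)=O(S\lambda_\beta/\varepsilon^2)$$
clients. In Step 2, the $i$-th stage from the end has $\rho_j\ge2^i\rho$, counting from $i=0$. That step uses
$$O\Big(\sum_i(\lambda_\beta+i)/(4^i\varepsilon^2\rho^2)\Big)=O(\lambda_\beta/(\varepsilon^2\rho^2))$$
clients. Choose $C_1\ge C_0$ large and $c_1$ small, so that the total is at most $N/600$. Then require $\alpha\le\varepsilon/(48C_1)$.

If $\rho>1/24$ or $S=0$, then $N\varepsilon^2/\lambda_\beta$ is bounded by an absolute constant. Both theorems then follow from $F(\hat w)-F^*\le GD$. Otherwise $\alpha\le\varepsilon\rho/C_0$, and Lemmas 4 and 5 apply to every call.

*Proof of Theorem 2:* Suppose Step 3 starts with $w^*\in K$. By Lemma 4(b), the region passed to Zoom contains a point of excess loss at most $8\sigma\rho^\theta R$. Lemma 5 and the Lipschitz property give
$$F(\hat w)-F^*\le8\sigma\rho^\theta R+2400\sigma\rho R+6G\rho R2^{-S}\le C\big(\sigma\rho^\theta+G2^{-S}\big)R.\tag4$$
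The two calls contribute failure probability at most $\beta/2$. Taking $K=W$ and $R=D$ proves the theorem. □

*Proof of Theorem 1:* We show that $w^*$ remains in $K$ whenever all calls succeed.

In Step 1, the diameter of $K$ is at most $R_*2^L$. Zoom returns a region of diameter at most $R_*/4$. This region contains a point $y$ with excess loss at most $400\sigma R_*2^L$. Since $R_*\ge2^{15}\sigma/\mu$, strong convexity gives
$$\|y-w^*\|\le\sqrt{800\sigma R_*2^L/\mu}\le R_*2^{\lfloor L/2\rfloor}/4.$$
The next ball therefore contains $w^*$. At the end of Step 1, $K$ has diameter at most $R_*$. If $R_*=D2^{-S}$, every point of $K$ has excess loss at most $4G^22^{-S}/\mu$, as required.

Otherwise $R_*=2^{15}\sigma/\mu$. In stage $j$ of Step 2, the point $y$ from Lemma 4(b) satisfies
$$F(y)-F^*\le8\sigma2^{-j}R_j=2^{-12}\mu R_j^2.$$
Thus $\|y-w^*\|\le R_j/8$. Also $\|x-y\|\le3\rho_jR_j\le R_j/8$, so $w^*$ is retained.

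By the definition of $j_*$, we have $2^{-j_*}\le24\rho^\theta$. Step 3 therefore starts with $R\le\min\{C\sigma\rho^\theta/\mu,\,4G/\mu\}$. Substituting into (4) gives the stated bound. Steps 1 and 2 each contribute failure probability at most $\beta/4$. □

### G. Proof of Theorem 4

*1) Transcripts.* Suppose the clients' data are drawn independently from a law $Q$. Write $p_i^Q=\mathbb E_{X\sim Q}\,p_i(\cdot\mid X)$. Without attackers, the transcript law factors as
$$P_Q(d\pi)=\nu(d\pi)\prod_ip_i^Q(\pi_i),$$
where $\nu$ depends only on the server.

For another law $Q'$, put $L_i=p_i^{Q'}/p_i^Q\in[e^{-\varepsilon},e^\varepsilon]$. Multiplying $P_Q$ by $L_i$ changes only the data law of client $i$, so $\mathbb E_QL_i=1$. Since $-\ln L\le1-L+(1-L)^2/L$,
$$\mathrm{KL}(P_Q\|P_{Q'})\le3\sum_i\mathbb E_Q(L_i-1)^2\le12N\varepsilon^2.\tag5$$

For convex costs, take $W=B(0,D/2)$. For strongly convex costs, take the same ball with $D=G/\mu$. It suffices to prove each term of the lower bound separately.

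*2) The exponential term.* Give every client the loss $G\|w-z\|$, or $\frac\mu2\|w-z\|^2$ in the strongly convex case, for a common $z\in W$. These instances satisfy either assumption. Put
$$r_0=(D/4)\,e^{-24N\varepsilon^2/d-2}.$$
By a volume comparison, $W$ contains a $2r_0$-separated set of size at least $(D/(4r_0))^d$. Draw $z$ uniformly from this set. By (5) and Fano's inequality,
$$\Pr(\|\hat w-z\|<r_0)\le\frac{12N\varepsilon^2+\ln2}{24N\varepsilon^2+2d}\le\frac12.$$
With probability at least $1/2$, the excess loss is thus at least $Gr_0$ or $\mu r_0^2/2$, respectively.

Because $\sigma\le G$, this proves the first two assertions when $N$ is bounded by an absolute constant. We may now assume that $N$ exceeds a large absolute constant.

*3) A linear family.* Put
$$\gamma_1=\min\big\{1,\max\{\sqrt{d/(N\varepsilon^2)},\alpha/\varepsilon\}\big\}\ge\max\{\gamma_0/2,N^{-1/2}\}.$$
Let $d'\le d$ and $v\in\{\pm1\}^{d'}$. Under the law $Q_v$, a client is *informative* with probability $p$. An informative client holds $m'$ independent vectors $z\in\{\pm1\}^{d'}$, with independent coordinates of means $\delta v_j$. Its loss is the average of $-A\langle z,w\rangle/\sqrt{d'}$ over these vectors, where $z$ is padded with zeros. Other clients have zero loss. For strongly convex costs, add $\frac\mu2\|w\|^2$ to every loss. The parameters are as follows.

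| | $p$ | $m'$ | $\delta$ | $A$ |
|---|---|---|---|---|
| Assumption 1 | $\gamma_1$ | $1$ | $1/60$ | $\sigma p^{-1/k}/3$ |
| Assumption 2 | $1$ | $m$ | $\gamma_1/(60\sqrt m)$ | $G/2$ |

In both rows, $p\sqrt{m'}\delta=\gamma_1/60$. The mean slope $\bar g=Ap\delta v/\sqrt{d'}$ satisfies $\sigma\gamma_1^\theta/180\le\|\bar g\|\le G/120$.

For an informative client, flipping $v_j$ changes the likelihood by a factor $1+\psi_j$. The variables $\psi_j$ are independent and centered, with variance
$$\chi^2=\Big(1+\frac{4\delta^2}{1-\delta^2}\Big)^{m'}-1\le5m'\delta^2.$$

Let $w_v$ minimize the mean loss. It equals $(D/2)\bar g/\|\bar g\|$ for convex costs and $\bar g/\mu$ for strongly convex costs. Parts 4 and 5 show that, for some $v$ and some attack,
$$\Pr\big(\|\hat w-w_v\|\ge\|w_v\|/2\big)\ge4/15.\tag6$$

*4) The case $\gamma_1\le\sqrt{d/(N\varepsilon^2)}$.* Take $d'=d$ and no attackers. Let $L_{ij}$ be the ratio $L_i$ for flipping $v_j$. Fix a transcript, and put $f(X)=p_i(\pi_i\mid X)/p_i^{Q_v}(\pi_i)$. Privacy gives $|f-1|\le2\varepsilon$, and
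$$L_{ij}-1=p\,\mathbb E_{X\sim Q_v}\big[(f(X)-1)\psi_j\mid\text{informative}\big].$$
Bessel's inequality yields
$$\sum_j(L_{ij}-1)^2\le4\varepsilon^2p^2\chi^2\le\varepsilon^2\gamma_1^2/180.$$
By (5), the divergences for the $d$ flips sum to at most $d/60$. By Pinsker's and Jensen's inequalities, the corresponding total variation distances average at most $0.1$.

For uniform $v$, the expected fraction of coordinates with $\hat w_jv_j\le0$ is therefore at least $0.45$. This fraction is at least $1/4$ with probability at least $(0.45-0.25)/0.75=4/15$. On that event, $\|\hat w-w_v\|\ge\|w_v\|/2$. This proves (6).

*5) The case $\gamma_1\le\alpha/\varepsilon$.* Take $d'=1$, and write $Q_\pm$ and $p_i^\pm$ for the two data laws and their conversation probabilities. We have $\mathrm{TV}(Q_+,Q_-)\le p\chi/2\le\gamma_1/50$. For every complete or partial conversation, privacy gives
$$p_i^+-p_i^-\le\mathrm{TV}(Q_+,Q_-)(e^\varepsilon-1)\,p_i^+\le\alpha'p_i^+,\qquad\alpha'=\alpha/10.$$
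Consequently
$$M_i=\big(p_i^--(1-\alpha')p_i^+\big)/\alpha'$$
is nonnegative. It equals $1$ on the empty conversation. Its value at a conversation is the sum of its values over all replies to any next query. Successive ratios of $M_i$ therefore define a strategy that a malicious client can follow.

Under $Q_+$, corrupt each client independently with probability $\alpha'$ and let it follow $M_i$. Since $(1-\alpha')p_i^++\alpha'M_i=p_i^-$, the transcript has exactly the law it has under $Q_-$ without attackers. Cancel the attack if more than $\alpha N$ clients are selected. By Markov's inequality, this changes the law by at most $0.1$ in total variation. For one of the two signs $v$, we then have $\Pr(\hat w_1v\le0)\ge0.45$. This proves (6).

The same attack works for any two data laws when $\alpha'\ge e^\varepsilon-1$. Applying it to identical clients with losses $\mp Gw_1/2$ proves the last assertion of the theorem.

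*6) Excess loss.* For convex costs, the excess mean loss at $w$ is at least $(\|\bar g\|/D)\|w-w_v\|^2$. For strongly convex costs, it equals $\frac\mu2\|w-w_v\|^2$. On the event in (6), it is therefore at least $\|\bar g\|D/16$ or $\|\bar g\|^2/(8\mu)$, respectively. Under Assumption 2 the mean loss is $F$, so the proof is complete.

Under Assumption 1, the objective is the realized honest average. The honest set is independent of the data and has size at least $N/2$. Also $pN\ge\sqrt N$ is large. By Chebyshev's inequality, two properties hold together with probability at least $0.99$:

- At most $2p|\mathcal H|$ honest clients are informative.
- The realized mean slope is within $\|\bar g\|/100$ of $\bar g$.

The dissimilarity is then at most $2A(2p)^{1/k}\le\sigma$, and $F$ is $G$-Lipschitz on $W$. The change of slope alters the convex excess loss by at most $\|\bar g\|D/100$. It moves the strongly convex minimizer by at most $\|\bar g\|/(100\mu)$. Both lower bounds therefore survive up to a constant, with probability at least $4/15-0.01>1/4$. Averaging gives a fixed admissible instance and a fixed malicious set with the required failure probability. □
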